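\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\title{Coresets for Near-Convex Functions Take $\tilde\Theta(d^{1/3})$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generic coreset construction learns about the loss function only by evaluating it. Tukan, Maalouf and Feldman gave such a construction for near-convex losses on $\R^d$, based on a factorization called the $f$-SVD. They asked whether Lewis weights extend to more losses, and whether central symmetry can be dropped.

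We determine how many adaptive rounds of evaluations a generic construction needs. For polynomially conditioned inputs and polynomially many evaluations, the answer is $d^{1/3}$ up to logarithmic factors. In this many rounds we compute Lewis weights for every near-convex loss. They give coresets of size $\tilde O(d/\eps^2)$ for sums of arbitrary seminorms, and of their powers $z<1$. With fewer rounds, no algorithm can safely discard half of the input. We also compute an $f$-SVD of distortion $\tilde O(d)$, that is, an ellipsoidal rounding of an arbitrary symmetric convex body, from $\tilde O(d)$ gradients in $\tilde O(d^{1/3})$ rounds. Both counts are optimal. In contrast, minimizing a near-convex loss, or rounding a body that is not symmetric, needs $\tilde\Omega(\sqrt d)$ rounds.
\end{abstract}

\section{Introduction}
Many learning tasks ask for a model $x\in\R^d$ with a small total loss $\sum_{p\in P}f(p,x)$ over a training set $P$ of $n$ points. Evaluating the loss at many models at once is easy to parallelize. Choosing the next models after seeing the results is not. The number of such adaptive rounds therefore limits the speed of an algorithm, however many machines it has.

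\paragraph{Coresets.} A coreset is a weighted subset of $P$ whose loss is within a factor $1\pm\eps$ of the total loss for every $x$. The standard recipe~\cite{LS10,FL11} samples each point according to an upper bound on its sensitivity, which is the largest fraction of the total loss that the point can carry. Each sensitivity is the value of an optimization problem, so it is not clear that building a coreset is any easier than training the model.

\paragraph{One algorithm for many losses.} Tukan, Maalouf and Feldman~\cite{TMF20} bound the sensitivities of all \emph{near-convex} losses in one way. They approximate a level set of the total loss by an ellipsoid, and call the resulting factorization the $f$-SVD. Their running time is that of $O(d^4\log(R/r))$ gradient computations in the ellipsoid method, where $R/r$ is the aspect ratio of the level set. They leave two directions open: extending Lewis weights, which give much smaller coresets for $\ell_z$-regression, to other losses; and removing the assumption that the level set is centrally symmetric.

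\paragraph{The cost of being generic.} For $\ell_1$-regression, Lewis weights are found by a few iterations of linear algebra~\cite{CP15}. For a general norm, the known constructions run a cutting-plane method or a random walk, one step after another. We ask how much of this sequential work is necessary.

\subsection{Problem Statement}
We use the family of~\cite{TMF20}, with a parameter $\mu$ in place of exact symmetry.

\begin{definition}[Near-convex losses]\label{def:loss}
Let $z>0$. For each $p\in P$ let $g(p,\cdot):\R^d\to[0,\infty)$ be convex, with $g(p,bx)=b\,g(p,x)$ for $b>0$. Put $F(x)=\sum_{p\in P}g(p,x)^z$. We are given $0<r\le R$ and $\mu\ge1$ such that, for every $x$,
\[
(\norm{x}_2/R)^z\le F(x)\le(\norm{x}_2/r)^z\qquad\text{and}\qquad F(-x)\le\mu F(x).
\]
We call $g^z$ a \emph{basic loss}. A loss $f$ is \emph{near-convex} if $c_1(g^z+h^z)\le f\le c_2(g^z+h^z)$ for some $c_1,c_2>0$ and some $h\ge0$ that satisfies $h(p,x)^z\le\frac2n\sum_{q\in P}h(q,x)^z$.
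\end{definition}

The symmetry assumption of~\cite{TMF20} gives $\mu=1$ for $z\ge1$, and $\mu\le n^{1-z}$ for $z<1$. For every $z$ we have $\mu=1$ when each $g(p,\cdot)$ is a seminorm.

\begin{definition}[Rounds and width]
An \emph{evaluation} at $x$ returns the value and a subgradient of $g(p,\cdot)$ at $x$, for every $p\in P$. In one \emph{round}, a randomized algorithm of \emph{width} $Q$ makes at most $Q$ evaluations, at points that depend only on its random choices and on earlier rounds.
\end{definition}

Our question is how many rounds are needed to compute an $f$-SVD, sensitivity bounds, or a small coreset.

\section{Related Work}
\paragraph{Sums of norms.} Jambulapati, Lee, Liu and Sidford~\cite{JLLS23} proved that every sum of seminorms has a coreset of size $\tilde O(d/\eps^2)$. Their algorithm samples from the density proportional to $e^{-F}$ by a random walk. Its work is near-linear in $n$, but it is sequential. For $1<z\le2$ they prove that size $\tilde O(d^{2-1/z}/\eps^2)$ is achievable, which is smaller than what our algorithm returns in that range. Sharper sizes are known for powers of linear forms~\cite{RR26,DK26}.

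\paragraph{Lewis weights.} Sampling by Lewis weights goes back to~\cite{BLM89,Tal90,SZ01}. Fast algorithms are known when the loss is given explicitly by a matrix~\cite{CP15,MO25,JLLS24}. Our weights come from the $\ell$-position of a norm~\cite{Lew79,FT79,Pis89}, which Dadush and Vempala~\cite{DV12} compute by convex programming.

\paragraph{Ellipsoidal rounding.} Every norm is within a factor $\sqrt d$ of a Euclidean norm~\cite{John48}, and this is the factor used in~\cite{TMF20}. For a norm given by an oracle, the ellipsoid method guarantees a factor of order $d$~\cite{GLS88}. Rounding by the volumetric barrier~\cite{Ans99} makes on the order of $d$ or more successive cuts. Rounding by random walks~\cite{JLLV21,LPST26} achieves the stronger goal of isotropic position, most recently with $\tilde O(d^3)$ membership queries. Explicit symmetric polytopes can be rounded in logarithmically many iterations~\cite{CCLY19}. We found no published algorithm for general norms with $o(d)$ rounds.

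\paragraph{Adaptivity.} The model of rounds is due to Nemirovski~\cite{Nem94}. Bubeck, Jiang, Lee, Li and Sidford~\cite{BJLLS19} proved that convex minimization needs $\tilde\Omega(\sqrt d)$ rounds. They also gave an $\tilde O(d^{1/3}\eps^{-2/3})$-round method for additive error $\eps$; see also~\cite{JST24}. That bound is polynomial in the accuracy, whereas ours are logarithmic in $R/r$.

\section{Our contribution}
Throughout, $L=\ln(2dR/r)$. We prove the following.
\begin{enumerate}
\item An $f$-SVD of distortion $O(d\sqrt L)$ can be computed from $O(dL)$ evaluations in $O(d^{1/3}L)$ rounds; see Theorem~\ref{thm:svd}.
\item Every basic loss has Lewis weights of total $O_z(d)$. They can be computed in $O_z(d^{1/3}L)$ rounds, from function values alone; see Theorem~\ref{thm:lewis}. They bound the sensitivities of every near-convex loss.
\item For a basic loss, sampling by these weights gives a coreset of size $\tilde O_z(\mu d^{\max\{1,z\}}/\eps^2)$, with no VC-dimension factor; see Theorem~\ref{thm:coreset}.
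\item An algorithm of width $Q$ needs $\Omega((d/\ln(2dQ))^{1/3})$ rounds to find a coreset of size $n/2$, sensitivity bounds of total $n/2$, or a useful $f$-SVD. The last task also needs $\Omega(d)$ evaluations; see Theorem~\ref{thm:lower}.
\item Minimizing a symmetric basic loss over a hyperplane needs $\tilde\Omega(\sqrt d)$ rounds, and so does an $f$-SVD without symmetry; see Theorem~\ref{thm:asym}. These two bounds are reductions from~\cite{BJLLS19}.
\end{enumerate}
Thus, measured in rounds, a coreset is strictly easier to compute than a near-optimal model.

\subsection{Novelty}
\paragraph{Shrinking a Gaussian.} Both of our algorithms evaluate the loss at Gaussian points, and then shrink the Gaussian in the directions that turned out to be expensive. If more than $k$ directions are shrunk, the average logarithmic axis length drops by about $k/d$. If only $k$ directions account for a constant fraction of the expected loss, we show that shrinking them lowers the expected loss by a fraction $\Omega(1/\sqrt k)$. This holds even though the loss may be a maximum of many terms that no evaluation has revealed; see Lemma~\ref{lem:shrink}. The two rates agree at $k=d^{2/3}$. An analysis with two kinds of progress also underlies width reduction for maximum flow~\cite{CKMST11}.

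\paragraph{A matching obstacle.} The same numbers give the lower bound. The length of a projection onto a random $k$-dimensional subspace fluctuates by a fraction $1/\sqrt k$. So about $\sqrt k$ such subspaces, with slightly different weights, can hide behind one another. Layered instances of this kind go back to~\cite{KUW88,Nem94}.

\section{Preliminaries}
\paragraph{Notations.} We assume $d\ge2$. The letters $c,C$ denote positive absolute constants, and a subscript $z$ allows dependence on $z$. A tilde hides powers of $\ln(2dn)$. For matrices, $\ip XY=\tr(X^TY)$, and $\norm X$, $\norm X_\HS$, $\norm X_*$ are the operator, Frobenius and nuclear norms. The vector $Z$ is a standard Gaussian in $\R^d$. For a seminorm $N$ and a $d\times d$ matrix $X$, put
\[
\ell_N(X)=\E\,N(XZ),\qquad H_N=\E\big[N(Z)(ZZ^T-I)\big].
\]
Let $N_p(x)=\max\{g(p,x),g(p,-x)\}$, which is a seminorm, and let $\bar F=\sum_pN_p^z$. Then
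\begin{equation}\label{eq:bar}
F\le\bar F\le2\mu F,\qquad(\norm x_2/R)^z\le\bar F(x)\le2(\norm x_2/r)^z.
\end{equation}
We discard the points with $N_p\equiv0$; one random $x$ identifies them almost surely. Between rounds our algorithms do polynomial-size linear algebra. We work with exact real arithmetic, eigendecompositions and Gaussian samples.

\begin{definition}[Coreset and sensitivity]
An \emph{$\eps$-coreset} for $f$ is a set $S\subseteq P$ with weights $v:S\to(0,\infty)$ such that $|\sum_{p\in S}v(p)f(p,x)-\sum_{p\in P}f(p,x)|\le\eps\sum_{p\in P}f(p,x)$ for all $x$. The \emph{sensitivity} of $p$ is $\sup_xf(p,x)/\sum_{q\in P}f(q,x)$, over the $x$ with a nonzero denominator.
\end{definition}

\begin{definition}[$f$-SVD, after~\cite{TMF20}]
Let $z\ge1$ and $\mu=1$, so that $F^{1/z}$ is a norm. An \emph{$f$-SVD of distortion $\alpha$} is a diagonal matrix $D$ and an orthogonal matrix $V$ with $\norm{DV^Tx}_2\le F(x)^{1/z}\le\alpha\norm{DV^Tx}_2$ for all $x$.
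\end{definition}

\section{Coresets in few rounds}
This section states the results and the algorithms. All proofs are in the appendix.

\subsection{Computing the $f$-SVD}
The matrix $H_N$ is positive semidefinite and has trace $\ell_N(I)$. It describes how the expected loss is divided among directions. The following lemma drives both algorithms.

\begin{lemma}[Shrinking lemma]\label{lem:shrink}
Let $N$ be a seminorm and $k\ge1$. Let $B$ be symmetric with $0\preceq B\preceq I$, $\tr B\le k$ and $\ip{H_N}{B}\ge\ell_N(I)/4$. Then
\[
\ell_N(I-B)\le\Big(1-\frac1{384\sqrt k}\Big)\ell_N(I).
\]
\end{lemma}

Algorithm~\ref{alg:svd} adds up outer products of gradients. Rank-one updates of this kind are classical in rounding~\cite{Kha96,Nes08}, where each update uses a most violated constraint. Here the gradients are taken at random points, $k$ at a time.

\begin{algorithm}[ht]
\caption{$f$-SVD$(g,k)$}\label{alg:svd}
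Set $M_0:=I/R^2$ and $T:=\lceil CdL/k\rceil$\;
\For{$t=0,\dots,T-1$}{
Draw independent standard Gaussians $Z_1,\dots,Z_k$\;
Set $u_j:=$ the gradient of $F^{1/z}$ at $M_t^{-1/2}Z_j$, for $j=1,\dots,k$\;
Set $M_{t+1}:=M_t+\sum_{j=1}^ku_ju_j^T$\;}
\Return $(D,V)$ such that $VD^2V^T=M_T/(1+kT)$\;
\end{algorithm}

\begin{theorem}\label{thm:svd}
Let $z\ge1$, $\mu=1$, and let $1\le k\le d^{2/3}$ be an integer. Algorithm~\ref{alg:svd} has width $k$ and takes $O(dL/k)$ rounds. With probability at least $9/10$ it returns an $f$-SVD of distortion $O(d\sqrt L)$.
\end{theorem}

\subsection{Bounding the sensitivity}
An $f$-SVD bounds the loss from below along every line. To get small coresets we ask for a lower bound along every Gaussian.

\begin{definition}[Lewis $f$-SVD]\label{def:lewis}
Let $A$ be invertible, and let $\lambda(p)\ge\ell_{N_p}(A)$ for all $p\in P$. Define the norm
\[
G(x)=\sum_{p\in P}\lambda(p)^{z-1}N_p(Ax)\ \text{ if }z\le1,\qquad
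G(x)=d^{1-1/z}\bar F(Ax)^{1/z}\ \text{ if }z>1.
\]
The pair $(A,\lambda)$ is a \emph{Lewis $f$-SVD} if $\ell_G(X)\ge\tr X$ for every matrix $X$. The numbers $\lambda(p)^z$ are its \emph{Lewis weights}, and $\Lambda=\sum_p\lambda(p)^z$ is their total.
\end{definition}

For $g(p,x)=|p^Tx|$ and $z\le1$, the classical Lewis weights satisfy this definition up to a constant factor.

\begin{lemma}\label{lem:sens}
If $(A,\lambda)$ is a Lewis $f$-SVD, then the sensitivity of $p$ for the loss $g^z$ is at most $2\mu\,d^{\max\{0,z-1\}}\lambda(p)^z$.
\end{lemma}

Algorithm~\ref{alg:lewis} treats $z\le1$. The number $\theta_t$ in it is a certified lower bound: we will show that $\ell_{G_t}(X)\ge\theta_t\tr X$ for all $X$. For $z>1$ we run it with exponent $1$ on the single norm $d^{1-1/z}\bar F^{1/z}$, and then estimate each $\ell_{N_p}(A)$.

\begin{algorithm}[ht]
\caption{Lewis-$f$-SVD$(g)$, for $z\le1$}\label{alg:lewis}
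Set $k:=d^{2/3}$, $\eta:=z/10^5$, $A_0:=I$ and $\lambda_{-1}\equiv\infty$\;
Set $T:=\lceil C_zd^{1/3}L\rceil$ and $q:=\lceil C_z(d^4T+\ln n)\rceil$\;
\For{$t=0,\dots,T$}{
Draw $Z_1,\dots,Z_{2q}$, and obtain all the values $N_p(A_tZ_i)$ in one round\;
Set $\lambda_t(p):=\min\{\lambda_{t-1}(p),\frac2q\sum_{i\le q}N_p(A_tZ_i)\}$ for every $p$\;
Set $\Lambda_t:=\sum_p\lambda_t(p)^z$ and $G_t(x):=\sum_p\lambda_t(p)^{z-1}N_p(A_tx)$\;
Set $\theta_t:=e^{-16\eta kt/d}\,\Lambda_0^{1-1/z}/(2R\sqrt d)$\;
\lIf{$\Lambda_t\le d\theta_t/\eta$}{\Return $(\theta_t^{-1/z}A_t,\ \theta_t^{-1/z}\lambda_t)$}
Set $\hat H_t:=$ the positive part of $\frac1q\sum_{i>q}G_t(Z_i)(Z_iZ_i^T-I)$\;
Set $A_{t+1}:=A_t\,(I+8k\hat H_t/\Lambda_t)^{-1}$\;}
\end{algorithm}

\begin{theorem}\label{thm:lewis}
For every basic loss, a Lewis $f$-SVD with $\Lambda=O_z(d)$ can be computed with probability at least $19/20$ in $O_z(d^{1/3}L)$ rounds of width $O_z(d^{13/3}L+\ln n)$. No subgradients are used.
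\end{theorem}

\subsection{The coreset construction}
\begin{theorem}\label{thm:coreset}
Let $\eps\in(0,1)$, let $(A,\lambda)$ be a Lewis $f$-SVD with $\Lambda=O_z(d)$, and let
\[
m\ge C_z\,\frac{\mu\,d^{\max\{1,z\}}}{\eps^2}\,\ln^3(2d)\sqrt{\ln(2n)}.
\]
Draw $m$ points independently, choosing $p$ with probability $\lambda(p)^z/\Lambda$. Each draw of $p$ adds $\Lambda/(m\lambda(p)^z)$ to its weight. With probability at least $19/20$, the result is an $\eps$-coreset for $g^z$. Hence a coreset of this size is found in $O_z(d^{1/3}L)$ rounds with probability at least $9/10$.
\end{theorem}

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large, and consider algorithms of width $Q$ that succeed with probability at least $2/3$.
\begin{enumerate}
\item Let $z>0$, $n\ge2$ and $T=\lfloor c\,(d/\ln(2dQ))^{1/3}\rfloor\ge3$. Consider inputs in which every $g(p,\cdot)$ is a seminorm and $R/r=21n^{1/z}\sqrt d$. In $T-2$ rounds no algorithm can compute an $\eps$-coreset of size at most $n/2$, for any $\eps<1$. Nor can it compute sensitivity bounds of total at most $n/2$, or, for $z=1$, an $f$-SVD of distortion less than $n/(21\sqrt d)$.
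\item For $z=n=\mu=1$, no algorithm with at most $d/8$ evaluations in total can compute an $f$-SVD of distortion less than $R/(4r)$.
\end{enumerate}
\end{theorem}

For fixed $z$, and $n$ and $Q$ polynomial in $d$, part (i) matches Theorems~\ref{thm:lewis} and~\ref{thm:coreset} within a factor $O(\ln^{4/3}d)$. For the $f$-SVD we obtain the whole trade-off. For example, if $R/r=d^4$ and the target distortion is $d^2$, the optimal number of rounds is
\[
\tilde\Theta\big(d/Q+d^{1/3}\big)\qquad\text{for every }1\le Q\le d^{O(1)}.
\]

\begin{theorem}\label{thm:asym}
Fix $a\ge1$, let $z=n=1$, and let $Q\le d^a$ and $1\le\alpha\le d^a$. An algorithm of width $Q$ needs $\Omega_a(\sqrt{d/\ln^3d})$ rounds to solve either of the following with probability at least $2/3$.
\begin{enumerate}
\item Given a norm $F$ with $R/r=O(1)$, find a point that minimizes $F$ on the hyperplane $x_d=1$ up to a factor $1+1/(5d)$.
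\item Given $F$ with $R/r=O(\alpha d)$ and no symmetry assumption, find a point $y$ and an ellipsoid $E$ centered at the origin with $y+E\subseteq\{F\le1\}\subseteq y+\alpha E$.
\end{enumerate}
\end{theorem}

\section{Applications}
Table~\ref{tab} lists the main cases.

\begin{table}[ht]
\centering
\caption{Results for $\mu=1$ and fixed $z$, when $n$, $R/r$ and the width are polynomial in $d$.}\label{tab}
\begin{tabular}{lll}
\toprule
Task & Guarantee & Rounds\\
\midrule
$f$-SVD & distortion $\tilde O(d)$ & $\tilde\Theta(d^{1/3})$\\
Sensitivities of a near-convex loss & total $O(\frac{c_2}{c_1}d^{\max\{1,z\}})$ & $\tilde\Theta(d^{1/3})$\\
Coreset for a basic loss & size $\tilde O(d^{\max\{1,z\}}/\eps^2)$ & $\tilde\Theta(d^{1/3})$\\
Minimizing a norm on a hyperplane & factor $1+1/(5d)$ & $\tilde\Omega(d^{1/2})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[All near-convex losses]\label{cor:near}
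For every near-convex $f$, sensitivity bounds of total $t=O_z(\frac{c_2}{c_1}\mu\,d^{\max\{1,z\}})$ can be computed in $O_z(d^{1/3}L)$ rounds with probability at least $19/20$.
\end{corollary}

Sensitivity sampling~\cite{BFL16} then gives, with constant probability, a coreset of size $O(t\,d'\ln(2t)/\eps^2)$, where $d'$ is the VC dimension of the weighted losses. For $z=1$ the total is linear in $d$, against $d^{3/2}$ in~\cite{TMF20}. For powers $z<1$ of seminorms, the factor $n^{1-z}$ of~\cite{TMF20} disappears.

\begin{corollary}[Symmetric submodular functions]\label{cor:sub}
Consider a sum of $n$ symmetric, integer-valued submodular functions on a ground set of size $d$. Suppose that they vanish on the empty set and that their sum is at most $M\ge1$. With probability at least $9/10$, an $\eps$-coreset of size $\tilde O(d/\eps^2)$ can be found in $O(d^{1/3}\ln(2dM))$ rounds of polynomially many value queries.
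\end{corollary}

\begin{corollary}[Symmetric convex bodies]\label{cor:body}
Let $K$ be a symmetric convex body, given by the values of its norm $\norm\cdot_K$. In $O(d^{1/3}L)$ rounds one can find, with probability at least $19/20$, a matrix $A$ with
\[
\E\norm{AZ}_K\cdot\E\sup_{x\in A^{-1}K}\ip xZ=O(d\ln d),
\]
and an estimate of $\operatorname{vol}(K)^{1/d}$ within a factor $O(\ln d)$.
\end{corollary}

\section{Conclusions and open problems}
Lewis weights extend to all near-convex losses, and about $d^{1/3}$ rounds are necessary and sufficient to compute them. Asymmetry can be paid for by a factor $\mu$ in the coreset size. Rounding an asymmetric level set around its own center instead requires polynomially more rounds.

Three questions remain. The width in Theorem~\ref{thm:lewis} is far from that of Theorem~\ref{thm:svd}, and we do not know whether $\tilde O(d)$ gradients suffice for a Lewis $f$-SVD. We have not determined the exact dependence on $L$. Finally, our lower bound uses terms of high rank, and the right number of rounds for terms of low rank is open to us.

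\appendix
\section{Gaussian tools}
We begin with standard facts.

\begin{lemma}\label{lem:facts}
Let $N$ be a seminorm on $\R^d$, and put $\ell=\ell_N(I)$.
\begin{enumerate}
\item $\ell_N(XY)\le\norm Y\,\ell_N(X)$, with equality when $Y$ is orthogonal.
\item $N(x)\le\sqrt{\pi/2}\,\ell\,\norm x_2$. Moreover, $\E N(Z)^2\le4\ell^2$, $\E N(Z)^4\le C\ell^4$, and $\ell^z\le32\,\E N(Z)^z$ for $0<z\le1$.
\item $H_N\succeq0$, $\tr H_N=\ell$, and $\ip{H_N}X=\E\ip{\nabla N(Z)}{XZ}\le\ell_N(X)$.
\item If $\ell_N(X)\ge\theta\tr X$ for all $X$, then $\ell_N(X)\ge\theta\norm X_*$ and $N(x)\ge\sqrt{\pi/2}\,\theta\norm x_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $\ell_N$ is convex and $Z$ is rotation invariant. Every contraction is a convex combination of orthogonal matrices.

(ii) For a unit vector $e$, part (i) gives $\ell\ge\ell_N(ee^T)=\sqrt{2/\pi}\,N(e)$. So $N$ is $\sqrt{\pi/2}\,\ell$-Lipschitz. The two moment bounds follow from the Gaussian Poincar\'e and concentration inequalities. By the Paley--Zygmund inequality, $N(Z)\ge\ell/2$ with probability at least $1/16$, which gives the last bound.

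(iii) The matrix $H_N$ is the Hessian at $0$ of the convex function $x\mapsto\E N(x+Z)$. Integration by parts gives $H_N=\E[\nabla N(Z)Z^T]$. Now use $\ip{\nabla N(x)}x=N(x)$ and $|\ip{\nabla N(x)}y|\le N(y)$.

(iv) For the first bound, apply (i) to the polar decomposition of $X$. For the second, take $X=ee^T$.
\end{proof}

Let $\mathcal N(K,K')$ be the least number of translates of $K'$ that cover $K$, and let $B_2$ be the Euclidean unit ball. We quote four classical inequalities.

\begin{theorem}[\cite{Pis89,LT91}]\label{thm:known}
Let $N$ be a norm on $\R^d$ with unit ball $K$, and let $s>0$.
\begin{enumerate}
\item (Pisier) If $y:\R^d\to K$ is measurable and $X=\E[y(Z)Z^T]$, then $\ell_N(X)\le C\ln(2d)$.
\item (Sudakov) $\ln\mathcal N(K,sB_2)\le C\,(\E\sup_{x\in K}\ip xZ)^2/s^2$.
\item (Dual Sudakov) $\ln\mathcal N(B_2,sK)\le C\,\ell_N(I)^2/s^2$.
\item (Dudley) If $0\in U\subseteq\R^m$ and $\sigma$ is uniform on $\{\pm1\}^m$, then
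$\E\sup_{u\in U}|\ip\sigma u|\le C\int_0^\infty\sqrt{\ln\mathcal N(U,sB_2)}\,ds$.
\end{enumerate}
\end{theorem}

\section{Proofs for the Main Theorems}
\subsection{Proof of Lemma~\ref{lem:shrink}}
We compare nearby Gaussians through their density ratio. This is done for changes of the mean in~\cite{BJLLS19,JST24}; here the covariance changes.

Put $\ell=\ell_N(I)$, $X_s=e^{-sB}Z$ and $\psi(x)=\ip{\nabla N(x)}{Bx}$. Since $N$ is Lipschitz and almost surely differentiable at $X_s$,
\begin{equation}\label{eq:deriv}
\frac{d}{ds}\E N(X_s)=-\E\psi(X_s).
\end{equation}
By Lemma~\ref{lem:facts}(iii), $\E\psi(Z)=\ip{H_N}B\ge\ell/4$. Also $|\psi(x)|\le N(Bx)$, so parts (i) and (ii) of that lemma give $\E\psi(Z)^2\le4\ell_N(B)^2\le4\ell^2$.

Let $0\le s\le s_0:=1/(48\sqrt k)$, and let $w_s$ be the density of $X_s$ with respect to the law of $Z$. Let $b_i\in[0,1]$ be the eigenvalues of $B$. Integrating in each eigendirection,
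\[
\E\,w_s(Z)^2=\prod_{i=1}^d\Big(1-(1-e^{-2sb_i})^2\Big)^{-1/2}\le\exp\Big(4s^2\sum_ib_i^2\Big)\le1+9s^2k.
\]
The first inequality uses $(1-u)^{-1/2}\le e^u$ on $[0,\frac14]$, and the second uses $\sum_ib_i^2\le k$ and $4s^2k\le1$. By the Cauchy--Schwarz inequality,
\[
|\E\psi(X_s)-\E\psi(Z)|=\big|\E[\psi(Z)(w_s(Z)-1)]\big|\le2\ell\cdot3s\sqrt k\le\ell/8.
\]
Thus $\E\psi(X_s)\ge\ell/8$ on $[0,s_0]$, and~\eqref{eq:deriv} gives $\ell_N(e^{-s_0B})\le(1-s_0/8)\ell$. Finally, $e^{s_0B}(I-B)$ is a contraction, so $\ell_N(I-B)\le\ell_N(e^{-s_0B})$ by Lemma~\ref{lem:facts}(i).\qed

\subsection{Proof of Theorem~\ref{thm:svd}}
Write $\nu=F^{1/z}$. Its gradient at a Gaussian point exists almost surely and is obtained from one evaluation by the chain rule. Every gradient $u$ satisfies $|\ip ux|\le\nu(x)$, and $x^TM_0x\le\nu(x)^2$. Hence
\begin{equation}\label{eq:cert}
x^TM_tx\le(1+kt)\,\nu(x)^2\qquad\text{for all $x$ and $t$.}
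\end{equation}
Put $\ell_t=\ell_\nu(M_t^{-1/2})$. Since $M_{t+1}\succeq M_t$, Lemma~\ref{lem:facts}(i) shows that $\ell_t$ is nonincreasing. By~\eqref{eq:cert} and Lemma~\ref{lem:facts}(ii), the output is an $f$-SVD of distortion $\sqrt{\pi/2}\,\ell_T\sqrt{1+kT}$. As $kT=O(dL)$, it suffices to show that $\ell_T<4\sqrt d$ with probability at least $9/10$. We use the potential
\[
\Phi_t=\tfrac1d\ln\det M_t-\ln\ell_t,
\]
both of whose terms are nondecreasing.

\paragraph{One round.} Condition on $M_t$, and suppose that $\ell_t\ge4\sqrt d$. Let $N(x)=\nu(M_t^{-1/2}x)$ and $v_j=\nabla N(Z_j)=M_t^{-1/2}u_j$. Put $J_j=I+\sum_{i\le j}v_iv_i^T$ and $J=J_k$. Then $M_{t+1}=M_t^{1/2}JM_t^{1/2}$, so
\[
\det M_{t+1}=\det M_t\cdot\det J,\qquad\ell_{t+1}=\ell_N(J^{-1/2}).
\]
Let $v=\nabla N(Z)$ for a fresh $Z$. For a fixed matrix $Y\succ0$, define $\beta(Y)=\Pr[v^TY^{-1}v>1]$. By the matrix determinant lemma, and since $J_{j-1}\preceq J$,
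\begin{equation}\label{eq:det}
\E\ln\det J=\sum_{j=1}^k\E\ln(1+v_j^TJ_{j-1}^{-1}v_j)\ge\ln2\sum_{j=1}^k\E\beta(J_{j-1})\ge k\ln2\cdot\E\beta(J).
\end{equation}
Now fix $J$. The quantity $\ip v{J^{-1/2}Z}$ is at most $\norm Z_2$ when $v^TJ^{-1}v\le1$, and it is always at most $N(J^{-1/2}Z)$. By Lemma~\ref{lem:facts} and the Cauchy--Schwarz inequality,
\[
\ip{H_N}{J^{-1/2}}=\E\ip v{J^{-1/2}Z}\le\sqrt d+2\ell_t\sqrt{\beta(J)}.
\]
If $\beta(J)\le1/16$, the right side is at most $3\ell_t/4$. The matrix $B=I-J^{-1/2}$ has rank at most $k$ and then satisfies the hypotheses of Lemma~\ref{lem:shrink}. Therefore
\begin{equation}\label{eq:drop}
\beta(J)\le\tfrac1{16}\quad\Longrightarrow\quad\ln\frac{\ell_t}{\ell_{t+1}}\ge\frac1{384\sqrt k}\ge\frac k{384\,d},
\end{equation}
where the last inequality holds because $k\le d^{2/3}$.

If $\E\beta(J)>1/32$, we use~\eqref{eq:det}. Otherwise Markov's inequality shows that~\eqref{eq:drop} applies with probability at least $1/2$. In both cases $\E[\Phi_{t+1}-\Phi_t\mid M_t]\ge k/(768d)$.

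\paragraph{All rounds.} By~\eqref{eq:cert} we have $M_T\preceq(1+kT)I/r^2$ and $\ell_T\ge\E\norm Z_2/\sqrt{1+kT}$. Also $\E\norm Z_2\ge\sqrt d/2$ and $\ell_0\le\sqrt d\,R/r$. Since $\ell_t$ is nonincreasing,
\[
\frac{kT}{768\,d}\,\Pr[\ell_T\ge4\sqrt d]\le\E[\Phi_T-\Phi_0]\le3\ln\frac Rr+\frac32\ln(1+kT)+\ln2.
\]
With $T=\lceil CdL/k\rceil$, the right side is $O(L+\ln C)$. So the probability is at most $1/10$ when $C$ is large enough.\qed

\subsection{Proof of Lemma~\ref{lem:sens}}
Define the norm $\norm x_\lambda=\max_pN_p(Ax)/\lambda(p)$. By parts (ii) and (iv) of Lemma~\ref{lem:facts},
\begin{equation}\label{eq:chain}
\norm x_\lambda\le\sqrt{\pi/2}\,\norm x_2\le G(x).
\end{equation}
If $z\le1$, writing $\lambda(p)^{z-1}N_p=(N_p/\lambda(p))^{1-z}N_p^z$ gives
\begin{equation}\label{eq:interp}
G(x)\le\norm x_\lambda^{1-z}\,\bar F(Ax).
\end{equation}
Together these give $\norm x_\lambda^z\le\bar F(Ax)$. If $z>1$, then~\eqref{eq:chain} gives $\norm x_\lambda^z\le d^{z-1}\bar F(Ax)$. Define $\Delta$ by $\Delta^z=2\mu d^{\max\{0,z-1\}}$. By~\eqref{eq:bar}, in both cases
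\begin{equation}\label{eq:radius}
\norm x_\lambda^z\le\Delta^zF(Ax).
\end{equation}
The lemma follows because $g(p,Ax)\le\lambda(p)\norm x_\lambda$ and $A$ is invertible.\qed

\subsection{Proof of Theorem~\ref{thm:lewis}}
First let $z\le1$. Put $\rho=k/d=1/\sqrt k=d^{-1/3}$, $\ell_t(p)=\ell_{N_p}(A_t)$ and $H_t=H_{G_t}$. Also put $a_t=8k/\Lambda_t$ and $J_t=I+a_t\hat H_t$. Since $A_{t+1}=A_tJ_t^{-1}$ and $J_t\succeq I$, each $\ell_t(p)$ is nonincreasing in $t$.

\paragraph{Sampling errors.} Condition on the past. By Lemma~\ref{lem:facts}(ii) and Gaussian concentration, the empirical mean of $N_p(A_tZ_i)$ is within $\ell_t(p)/2$ of $\ell_t(p)$, except with probability $2e^{-q/(4\pi)}$. If this holds for all $p$ in all rounds so far, then
\begin{equation}\label{eq:lam}
\ell_t(p)\le\lambda_t(p)\le4\ell_t(p),\qquad\text{and hence}\qquad\Lambda_t/4\le\ell_{G_t}(I)\le\Lambda_t.
\end{equation}
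The second half of the sample is independent of $G_t$. Taking the positive part is the Frobenius projection onto the positive semidefinite cone, which contains $H_t$. So Lemma~\ref{lem:facts}(ii) gives $\E\norm{\hat H_t-H_t}_\HS^2\le C\Lambda_t^2d^2/q$. Except with probability $Cd^4/(\eta^2q)$, therefore,
\begin{equation}\label{eq:err}
\norm{\hat H_t-H_t}_\HS\le\eta\Lambda_t/d.
\end{equation}
By the choice of $q$, both~\eqref{eq:lam} and~\eqref{eq:err} hold in all rounds with probability at least $39/40$. We assume this from now on.

\paragraph{The certificate.} We prove by induction that
\begin{equation}\label{eq:inv}
\ell_{G_t}(X)\ge\theta_t\tr X\qquad\text{for every }X.
\end{equation}
H\"older's inequality gives $\bar F\le G_0^z\Lambda_0^{1-z}$. By~\eqref{eq:bar}, it follows that $G_0(x)\ge\Lambda_0^{1-1/z}\norm x_2/R$. Moreover, if $\tr X\ge0$, then
\[
\E\norm{XZ}_2\ge\E\ip{XZ}{Z/\norm Z_2}=\tr X\cdot\E\norm Z_2/d\ge\tr X/(2\sqrt d).
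\]
This proves~\eqref{eq:inv} for $t=0$.

Suppose that~\eqref{eq:inv} holds at time $t$ and that the algorithm does not return, so $\theta_t<\eta\Lambda_t/d$. Given $X$, put $Y=J_t^{-1}X$. Then
\begin{align*}
\theta_t\tr X&=\theta_t\tr Y+a_t\theta_t\ip{H_t}Y+a_t\theta_t\ip{\hat H_t-H_t}Y\\
&\le\big(1+a_t\theta_t+a_t\norm{\hat H_t-H_t}_\HS\big)\,\ell_{G_t}(Y)\ \le\ e^{16\eta\rho}\,\ell_{G_t}(Y).
\end{align*}
The first inequality uses~\eqref{eq:inv} and parts (iii) and (iv) of Lemma~\ref{lem:facts}, and the second uses~\eqref{eq:err}. Since $\lambda_{t+1}\le\lambda_t$ and $z\le1$, we have $G_{t+1}(x)\ge G_t(J_t^{-1}x)$. So $\ell_{G_t}(Y)\le\ell_{G_{t+1}}(X)$, which gives~\eqref{eq:inv} at time $t+1$.

Multiplying both $A_t$ and $\lambda_t$ by $\theta_t^{-1/z}$ divides $G_t$ and $\Lambda_t$ by $\theta_t$. Thus, if the algorithm returns, its output is a Lewis $f$-SVD with $\Lambda\le d/\eta$.

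\paragraph{Progress.} Put $W_t=\sum_p\ell_t(p)^z$ and
\[
\Phi_t=\ln W_t+\tfrac zd\ln\det A_t.
\]
Both terms are nonincreasing. We claim that each update lowers $\Phi_t$ by at least $z\rho/1536$. This is clear if $\ln\det J_t\ge k$.

Otherwise, let $B=I-J_t^{-1}=a_t\hat H_tJ_t^{-1}$. Then $0\preceq B\preceq I$ and $\tr B\le\ln\det J_t<k$. By~\eqref{eq:err} and~\eqref{eq:lam},
\[
\ip{H_t}{I-B}=\frac{\tr B}{a_t}+\ip{H_t-\hat H_t}{J_t^{-1}}\le\frac{\Lambda_t}8+\eta\Lambda_t\le\frac34\ell_{G_t}(I).
\]
So Lemma~\ref{lem:shrink} applies to $G_t$ and $B$. It yields
\[
\sum_p\lambda_t(p)^{z-1}\big(\ell_t(p)-\ell_{t+1}(p)\big)\ge\frac{\rho}{384}\,\ell_{G_t}(I)\ge\frac{\rho\,W_t}{1536}.
\]
Every summand is nonnegative, and $\ell_t(p)^{z-1}\ge\lambda_t(p)^{z-1}$. By the concavity of $u\mapsto u^z$, we get $W_t-W_{t+1}\ge z\rho W_t/1536$. This proves the claim.

\paragraph{Termination.} By Lemma~\ref{lem:facts}(ii), \eqref{eq:lam} and~\eqref{eq:bar}, we have $\Lambda_0\le128\,\E\bar F(Z)\le256(\sqrt d/r)^z$. From the definition of $\theta_0$,
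\begin{equation}\label{eq:init}
W_0/\theta_0\le\Lambda_0/\theta_0\le C_z\,dR/r,\qquad1/(\theta_0r^z)\le C_z\,dR/r.
\end{equation}
Suppose that the algorithm does not return at time $t$. Then $W_t\ge\Lambda_t/4\ge\theta_t$. Next, Lemma~\ref{lem:facts}(iv) and the computation in~\eqref{eq:interp} give
\[
\sqrt{\pi/2}\,\theta_t\norm x_2\le G_t(x)\le\big(\sqrt{\pi/2}\,\norm x_2\big)^{1-z}\bar F(A_tx).
\]
Hence $\theta_t\norm x_2^z\le\bar F(A_tx)\le2(\norm{A_tx}_2/r)^z$ for all $x$, and so $\frac zd\ln\det A_t\ge\ln(\theta_tr^z/2)$. With~\eqref{eq:init} we obtain
\[
\frac{z\rho t}{1536}\le\Phi_0-\Phi_t\le O_z(L)+32\eta\rho t.
\]
Since $32\eta<z/3072$, this forces $t=O_z(L/\rho)$. So the algorithm returns within $T$ rounds.

\paragraph{The case $z>1$.} Apply the case $z=n=1$ to the norm $d^{1-1/z}\bar F^{1/z}$, with $r$ and $R$ multiplied by $d^{1/z-1}$. We obtain $A$ such that the norm $G$ of Definition~\ref{def:lewis} satisfies $\ell_G(X)\ge\tr X$ and $\ell_G(I)\le10^5d$. One more round gives numbers $\lambda(p)\in[\ell_{N_p}(A),4\ell_{N_p}(A)]$ with probability at least $39/40$. By Jensen's inequality for the $\ell_z$ norm,
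\[
\Lambda\le4^z\sum_p\big(\E N_p(AZ)\big)^z\le4^z\big(\E\,\bar F(AZ)^{1/z}\big)^z=4^zd^{1-z}\ell_G(I)^z=O_z(d).
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:coreset}}
The chaining step follows~\cite{BLM89,JLLS23}. The entropy estimate that it needs will come from Definition~\ref{def:lewis}, where~\cite{JLLS23} use the density $e^{-F}$. Let $K_G$ and $K_\lambda$ be the unit balls of $G$ and $\norm\cdot_\lambda$.

\paragraph{Covering $K_G$.} Let $y(Z)\in K_G$ maximize $\ip yZ$, and put $X=\E[y(Z)Z^T]$. By Definition~\ref{def:lewis} and Theorem~\ref{thm:known}(i),
\begin{equation}\label{eq:width}
\E\sup_{x\in K_G}\ip xZ=\tr X\le\ell_G(X)\le C\ln(2d).
\end{equation}
Each function $N_p(A\,\cdot)/\lambda(p)$ has Gaussian mean at most $1$ and is $\sqrt{\pi/2}$-Lipschitz. Hence $\E\norm Z_\lambda\le C\sqrt{\ln(2n)}$. Cover $K_G$ by translates of $sB_2$, and each of these by translates of $tK_\lambda$. Parts (ii) and (iii) of Theorem~\ref{thm:known} give, for every $t>0$,
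\begin{equation}\label{eq:cover}
\ln\mathcal N(K_G,tK_\lambda)\le C\min_{s>0}\Big(\frac{\ln^2(2d)}{s^2}+\frac{s^2\ln(2n)}{t^2}\Big)\le\frac\kappa t,
\qquad\kappa:=C\ln(2d)\sqrt{\ln(2n)}.
\end{equation}

\paragraph{Covering the level set.} Let $\Omega=\{x:F(Ax)\le1\}$ and $\zeta=\min\{1,z\}$. By~\eqref{eq:radius}, $\Omega\subseteq\Delta K_\lambda$. Let $e^{\mathcal H(t)}$ be the least number of sets of $\norm\cdot_\lambda$-diameter at most $t$ that cover $\Omega$. We claim that
\begin{equation}\label{eq:entropy}
\mathcal H(t)\le\min\big\{C_z\kappa(\Delta/t)^\zeta,\ d\ln(1+4\Delta/t)\big\}.
\end{equation}
The second bound is the usual volume estimate. If $z\ge1$, then $\Omega\subseteq\Delta K_G$, so the first bound follows from~\eqref{eq:cover}.

If $z<1$, we refine the cover one scale at a time, as in~\cite{JLLS24}. Let $x,y\in\Omega$ with $\norm{x-y}_\lambda\le2t$. Since $\bar F$ is subadditive, $\bar F(A(x-y))\le2\Delta^z$. By~\eqref{eq:interp}, $G(x-y)\le4t^{1-z}\Delta^z$. By~\eqref{eq:cover}, a subset of $\Omega$ of diameter at most $2t$ thus splits into at most $\exp(8\kappa(\Delta/t)^z)$ sets of diameter at most $t$. Start from $\Omega$, whose diameter is at most $2\Delta$, and sum the geometric series. This proves~\eqref{eq:entropy}.

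\paragraph{Chaining.} Let $p_1,\dots,p_m$ be the sample, and put $\phi_j(x)=g(p_j,Ax)/\lambda(p_j)$. On $\Omega$ we have $0\le\phi_j\le\Delta$ and $|\phi_j(x)-\phi_j(y)|\le\norm{x-y}_\lambda$. The loss of the sample at $Ax$ is $\tilde F(x)=\frac\Lambda m\sum_j\phi_j(x)^z$, and its mean is $F(Ax)$. Let
\[
\mathcal E=\sup_{x\in\Omega}|\tilde F(x)-F(Ax)|.
\]
For $a,b\in[0,\Delta]$ we have
\[
(a^z-b^z)^2\le(a^z+b^z)\,|a^z-b^z|\le(a^z+b^z)\max\{1,z\}\,\Delta^z\,(|a-b|/\Delta)^\zeta.
\]
Since $\tilde F\le1+\mathcal E$ on $\Omega$, it follows that for $x,y\in\Omega$,
\[
\frac{\Lambda^2}{m^2}\sum_{j=1}^m\big(\phi_j(x)^z-\phi_j(y)^z\big)^2\le C_z\,\frac{\Lambda\Delta^z}m\,(1+\mathcal E)\Big(\frac{\norm{x-y}_\lambda}\Delta\Big)^\zeta.
\]
By symmetrization, $\E\mathcal E\le2\,\E\sup_{x\in\Omega}|\frac\Lambda m\sum_j\sigma_j\phi_j(x)^z|$. Condition on the sample and apply Theorem~\ref{thm:known}(iv). This gives
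\[
\E\mathcal E\le C_z\sqrt{\frac{\Lambda\Delta^z}m}\ \E\sqrt{1+\mathcal E}\int_0^{\sqrt2}\sqrt{\mathcal H(\Delta u^{2/\zeta})}\,du.
\]
Use the second bound of~\eqref{eq:entropy} for $u\le1/d$, and the first for $u>1/d$. The integral is $O_z(\sqrt\kappa\ln(2d))$. So $\E\mathcal E\le\gamma\sqrt{1+\E\mathcal E}$, where $\gamma=C_z\sqrt{\Lambda\Delta^z\kappa/m}\,\ln(2d)$. Since $\Lambda\Delta^z=O_z(\mu d^{\max\{1,z\}})$, our choice of $m$ makes $\gamma\le\eps/40$. Then $\E\mathcal E\le2\gamma\le\eps/20$, so $\mathcal E\le\eps$ with probability at least $19/20$. By homogeneity, this is the coreset guarantee for every $x$.\qed

\section{Proofs for the Lower Bounds}
\subsection{Proof of Theorem~\ref{thm:lower}}
We use random instances, so we may assume that the algorithm is deterministic. The oracle returns the subgradient of least Euclidean norm. We need the following fact~\cite{DG03}. Let $\Pi$ project onto a uniformly random $k$-dimensional subspace of an $m$-dimensional space, let $y$ be a fixed vector in that space, and let $0<\delta\le1/2$. Then
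\begin{equation}\label{eq:jl}
\norm{\Pi y}_2\in(1\pm\delta)\sqrt{k/m}\,\norm y_2\quad\text{with probability at least }1-2e^{-c\delta^2k}.
\end{equation}

\paragraph{Proof of (i).} Put $k=\lfloor d/T\rfloor$. Choose a uniformly random orthogonal decomposition $\R^d=E_1\oplus\dots\oplus E_T$, where $\dim E_j=k$ for $j\ge2$, and hence $\dim E_1\ge k$. Let $\Pi_j$ project onto $E_j$, and define
\[
\nu_t(x)=\max_{j\le t}\ e^{-3j/T}\norm{\Pi_jx}_2.
\]
Choose $p^*\in P$ uniformly and independently. Set $g(p^*,\cdot)=\nu_T$, and $g(p,\cdot)=\nu_{T-1}$ for all other $p$. We have
\begin{equation}\label{eq:nuT}
\norm x_2/(21\sqrt d)\le\nu_T(x)\le\norm x_2,
\end{equation}
so we may take $R=21\sqrt d$ and $r=n^{-1/z}$.

Consider a simulated run in which round $t$ is answered as if every $g(p,\cdot)$ were $\nu_t$. The points of round $t$ then depend only on $E_1,\dots,E_{t-1}$. The output depends only on $E_1,\dots,E_{T-2}$, and not on $p^*$. If the output is an $f$-SVD, choose a unit vector $x_0$ that minimizes $\norm{DV^Tx_0}_2$, and regard it as a point of round $T-1$.

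Let $x\ne0$ be a point of round $t\le T-1$. Let $y$ be its component orthogonal to $E_1,\dots,E_{t-1}$. Given these subspaces, each $E_j$ with $j\ge t$ is uniformly distributed in their orthogonal complement. Apply~\eqref{eq:jl} with $\delta=1/T$ to every such pair $(x,j)$. The total failure probability is at most $2QT^2e^{-ck/T^2}$. This is at most $1/20$ if the constant in the definition of $T$ is small enough.

Suppose that no failure occurs. If $y\ne0$, the term $j=t$ of the maximum is strictly larger than all later terms, because $e^{3\delta}(1-\delta)>1+\delta$. If $y=0$, the later terms vanish and some earlier term is positive. In both cases $\nu_t=\nu_{T-1}=\nu_T$ in a neighborhood of $x$. At $x=0$ all answers are zero. By induction on the rounds, the real run coincides with the simulated run.

On $E_T\setminus\{0\}$, only $p^*$ has a nonzero loss. So $p^*$ has sensitivity $1$ and belongs to every $\eps$-coreset with $\eps<1$. A set of at most $n/2$ points that is chosen independently of $p^*$ contains it with probability at most $1/2$. Apply this to the simulated coreset, or to the set of points whose simulated sensitivity bound is at least $1$. The real algorithm succeeds with probability at most $1/2+1/20<2/3$.

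Finally, let $z=1$, and suppose that the output is an $f$-SVD of distortion $\alpha$. A unit vector $x\in E_T$ has $F(x)\le1$, so $\norm{DV^Tx_0}_2\le1$. If no failure occurs, then by~\eqref{eq:nuT},
\[
\alpha\ge F(x_0)=n\,\nu_T(x_0)\ge n/(21\sqrt d).
\]

\paragraph{Proof of (ii).} Let $\Pi$ project onto a uniformly random subspace of dimension $\lfloor d/2\rfloor$, and put $F(x)=\max\{\norm{\Pi x}_2/r,\ \norm x_2/R\}$. We reveal $\Pi x$ for each evaluated $x$, which determines the answer. Let $U$ be the span of all these vectors $\Pi x$ and $x-\Pi x$.

The space $U$ is invariant under $\Pi$. Conjugating $\Pi$ by an orthogonal map that fixes $U$ pointwise does not change the transcript. So, given the transcript, $\Pi$ acts on $U^\perp$ as a uniformly random projection of a fixed rank. After at most $d/8$ evaluations, its rank and its nullity are both at least $d/4$.

Let $x_0$ minimize $\norm{DV^Tx}_2$ over the unit vectors of $U^\perp$. Since $U^\perp$ contains a unit vector of $\ker\Pi$, a valid output has $\norm{DV^Tx_0}_2\le1/R$. By~\eqref{eq:jl}, $F(x_0)\ge1/(4r)$ with probability at least $1-2e^{-cd}$. In that case the distortion is at least $R/(4r)$.\qed

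\subsection{Proof of Theorem~\ref{thm:asym}}
We use the following consequence of~\cite[Theorem~1]{BJLLS19}. For each fixed $b$ and all large $d$, there is a distribution of convex $1$-Lipschitz functions $\phi$ on $\R^{d-1}$ with this property. Suppose that an algorithm queries values and subgradients in the unit ball, with width $d^b$ and at most $c_b\sqrt{d/\ln^3d}$ rounds. Then, with probability at least $9/10$, it queries no point whose value is within $1/d$ of the minimum over the ball.

On the unit ball put $\psi=\phi-\phi(0)+3$, which takes values in $[2,4]$. Let $\psi^*=\psi(x^*)\le3$ be its minimum. For $w=(x,t)\in\R^{d-1}\times\R$, define
\[
\nu(w)=\max\{\norm x_2,|t|\},\qquad\pi(w)=x/\nu(w),\qquad\Psi(w)=\nu(w)\,\psi(\pi(w)),
\]
with $\Psi(0)=0$. The function $\Psi$ is the supremum of $\ip ux+(\psi(y)-\ip uy)\,\nu(w)$ over all $\norm y_2\le1$ and $u\in\partial\phi(y)$. The coefficient of $\nu$ here is at least $1$. So $\Psi$ is convex and positively homogeneous, and $2\nu\le\Psi\le4\nu$. Once $\phi(0)$ is known, one query to $\phi$ at $\pi(w)$ gives the value and a subgradient of $\Psi$ at $w$.

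We show that each task produces a short list of points, one of which satisfies $\psi(\pi(w))\le\psi^*+1/d$. With one extra round for $\phi(0)$ and one for querying this list, the theorem follows.

\paragraph{Proof of (i).} Let $F(w)=\max\{\Psi(w)+2t,\ \Psi(-w)-2t\}$. This is a norm with $2\nu\le F\le6\nu$. If $\norm x_2\le1$, then $F(x,1)=\psi(x)+2$. For every $x$ we have $F(x,1)\ge\psi(\pi(x,1))+2$. So the minimum on the hyperplane is $\psi^*+2\le5$, and a point $w$ within a factor $1+1/(5d)$ of it satisfies $\psi(\pi(w))\le\psi^*+1/d$.

\paragraph{Proof of (ii).} Put $\beta=1/(4\alpha d)$. For each multiple $\tau$ of $\beta$ in $[2,4]$, let
\[
F_\tau(w)=\max\{\Psi(w)-\tau t,\ \beta\nu(w)\}.
\]
This function is convex and positively homogeneous, with $\beta\nu\le F_\tau\le8\nu$. Run the algorithm on all the $F_\tau$ in parallel, which keeps the width polynomial. List the endpoints of a longest axis of each inner ellipsoid.

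For some $\tau$ we have $\psi^*\le\tau\le\psi^*+\beta$. Its level set contains $0$ and $(x^*,1)/\beta$. A valid inner ellipsoid therefore has diameter at least $1/(\alpha\beta)$. One endpoint $w$ has $\norm w_2\ge1/(2\alpha\beta)$, and so $\nu(w)\ge1/(3\alpha\beta)$. Since $t\le\nu(w)$,
\[
\nu(w)\big(\psi(\pi(w))-\tau\big)\le F_\tau(w)\le1.
\]
Hence $\psi(\pi(w))\le\psi^*+\beta+3\alpha\beta\le\psi^*+1/d$.\qed

\section{Proofs for the Applications}
\paragraph{Proof of Corollary~\ref{cor:near}.} As in~\cite{TMF20}, we bound the two parts of the loss separately:
\[
\frac{f(p,x)}{\sum_qf(q,x)}\le\frac{c_2}{c_1}\cdot\frac{g(p,x)^z+h(p,x)^z}{F(x)+\sum_qh(q,x)^z}
\le\frac{c_2}{c_1}\Big(2\mu d^{\max\{0,z-1\}}\lambda(p)^z+\frac2n\Big).
\]
The second inequality uses Lemma~\ref{lem:sens}. Sum over $p$ and apply Theorem~\ref{thm:lewis}.\qed

\paragraph{Proof of Corollary~\ref{cor:sub}.} We use the reduction of~\cite{JLLS23}. The Lov\'asz extension of each function is a seminorm. It agrees with the function on indicator vectors, and it is evaluated by $d$ nonadaptive value queries. The sum of the extensions is at most $2M\norm x_2$.

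Add one point with loss $\norm x_2/\sqrt d$, so that $R/r=O(M\sqrt d)$. Apply Theorem~\ref{thm:coreset} with $z=\mu=1$ and error $\eps/3$. At the all-ones vector only the new point has a nonzero loss, so its weight is $1\pm\eps/3$. Now delete it. Its loss on indicator vectors is at most $1$, so a set of total value $s\ge1$ has error at most $\frac\eps3(s+1)+\frac\eps3\le\eps s$. On a set of total value $0$, every term vanishes.\qed

\paragraph{Proof of Corollary~\ref{cor:body}.} Apply Theorem~\ref{thm:lewis} with $z=n=1$. Then $K_G=A^{-1}K$ and $\E\norm{AZ}_K=O(d)$, so the first claim follows from~\eqref{eq:width}. Integration in polar coordinates with Jensen's inequality, and Urysohn's inequality~\cite{Pis89}, give
\[
\frac{\E\norm Z_2}{\E\,G(Z)}\le\Big(\frac{\operatorname{vol}K_G}{\operatorname{vol}B_2}\Big)^{1/d}\le\frac{\E\sup_{x\in K_G}\ip xZ}{\E\norm Z_2}.
\]
Hence $c/d\le\operatorname{vol}(K)^{1/d}/(\det A)^{1/d}\le C\ln(2d)/d$.\qed

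\end{document}
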